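# Instance-Optimal Selection of Heterogeneous Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods for choosing among heterogeneous treatment effect (HTE) estimators return a set that contains the best candidate with a prescribed probability. We ask how small this set can be at the configuration of risks that the analyst actually faces. In the Gaussian model for the estimated risks, we construct one valid, tuning-free rule that competes with every configuration's oracle. The oracle is the best valid rule that is told the true risks up to relabeling and receives a fraction $1/(1+\varepsilon)$ of the data. For every $\varepsilon>0$, our rule retains each candidate with at most a constant times the oracle's probability, so its expected size is optimal up to the same constant. The constant depends neither on the risks nor on the number of candidates, which may form a bounded number of correlated families. No rule has this property with $\varepsilon=0$. Rules that discard a candidate by naming a better rival, or a better weighted average of rivals, can return polynomially larger sets. The guarantee carries over to observational data with estimated nuisances.

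## 1 Introduction

A practitioner who has fitted many HTE estimators must decide which ones to keep without ever observing a treatment effect. Guo and Gao [1] treat this task as inference on the minimizer of an unknown risk. They combine doubly robust estimates of relative error [2] with exponential weighting [3], and obtain a set that asymptotically contains the winner with probability at least $1-\alpha$.

The purpose of their weighting is to make the set small, but it is not known how small a valid set can be. The question goes back to Gupta's subset selection problem [4]. The closest result is due to Kim and Ramdas [5], who find the minimax separation rate over all configurations with a given number of confusable rivals. That result concerns the worst case in a class, and it determines the sample size only in order of magnitude. Both restrictions matter here. Two configurations in one class can admit very different sets, and a constant factor in the sample size can change the size of the set by a power of the number $p$ of candidates.

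In this paper, we answer the question configuration by configuration. Our rule looks at the empirical distribution of all the estimated risks and asks how good the winner must be for that distribution to be plausible. It then discards the candidates that fall clearly short of this level.

Our contributions are as follows:

- We prove that this rule is instance-optimal (Theorem 3.3). With $1+\varepsilon$ times the data, it matches the retention probabilities of the best valid rule for each configuration, up to a constant free of $p$. The bound is nonasymptotic and holds however small these probabilities are.
- We prove that the factor $1+\varepsilon$ cannot be removed (Theorem 3.6).
- We show that max-statistic, Bonferroni and weighted-comparison rules can return sets that are too large by a power of $p$, even when given any fixed multiple of the data (Theorem 3.1 and Corollary 3.5).
- We transfer the result to HTE estimators evaluated on observational data, where the competing procedure may use the raw observations in any way (Theorem 4.1).

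**Organization.** Section 2 sets up the problem and the benchmark. Section 3 presents the rule and its guarantees, Section 4 treats observational data, and Section 5 concludes. Related work and the longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Causal Background

We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(X,W,Y)\sim P$, with covariates $X$, binary treatment $W$ and outcome $Y=Y(W)$. Write $e(x)=P(W=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid W=a,X=x]$. The candidates $\hat\tau_1,\dots,\hat\tau_p$ are trained on separate data and treated as fixed.

**Assumption 2.1.** The potential outcomes are independent of $W$ given $X$. The propensity score $e$ is bounded away from $0$ and $1$. The outcome and the candidates are bounded.

The conditional average treatment effect is then $\tau=\mu_1-\mu_0$.

### 2.2 Evaluation Metrics: Relative Error

Define the *merit* of candidate $j$ as $M_j=\mathbb E[2\hat\tau_j(X)\tau(X)-\hat\tau_j(X)^2]$. The relative error of [2] is

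$$
\delta(\hat\tau_r,\hat\tau_s)=\mathbb E(\hat\tau_r-\tau)^2-\mathbb E(\hat\tau_s-\tau)^2=M_s-M_r,
$$

so a winner is a candidate of largest merit. The merit $M_j$ is the mean of the score

$$
s_j(Z)=2\hat\tau_j(X)\left\{\tau(X)+\frac{W(Y-\mu_1(X))}{e(X)}-\frac{(1-W)(Y-\mu_0(X))}{1-e(X)}\right\}-\hat\tau_j(X)^2 .
$$

Let $\hat M$ be the average of these scores, computed with cross-fitted nuisance estimates $\tilde\mu_0,\tilde\mu_1,\tilde e$.

**Assumption 2.2.** The $\tilde\mu_a$ are bounded, and $\tilde e$ is bounded away from $0$ and $1$. All three are $L_2$-consistent, and $\|\tilde\mu_a-\mu_a\|_2\|\tilde e-e\|_2=o_P(n^{-1/2})$.

Under these assumptions, the standard doubly robust expansion [2, 6] gives

$$
\sqrt n(\hat M-M)=n^{-1/2}\sum_{i=1}^n\{s(Z_i)-M\}+o_P(1). \tag{1}
$$

### 2.3 Problem Formalization

By (1), the problem reduces to observing $U\sim\mathcal N(\theta,\Sigma)$ with $\theta=\sqrt nM$. We work in this model until Section 4. Multiplying $\Sigma$ by $v$ corresponds to dividing the sample size by $v$.

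**Definition 2.3 (Family covariance).** Partition the candidates into $L$ families, and let $\ell(j)$ be the family of $j$. We call $\Sigma$ a *family covariance* if

$$
U_j=\theta_j+\zeta_{\ell(j)}+\sigma_{\ell(j)}\xi_j ,
$$

where $\sigma_\ell>0$, the vectors $\xi\sim\mathcal N(0,I_p)$ and $\zeta\sim\mathcal N(0,\Lambda)$ are independent, and $\Lambda\succeq0$ is arbitrary. We put $\bar\sigma^2=\max_{\ell,\ell'}\{\sigma_\ell^2+\operatorname{Var}(\zeta_\ell-\zeta_{\ell'})\}$.

The scores have such a covariance when each family consists of a base estimator plus i.i.d. perturbations, as in the toy model of [1]. The case $L=1$ contains Gupta's classical model. The case $L=p$ allows every positive definite matrix.

A possibly randomized rule $\mathcal S\subseteq[p]$ is *valid* if $\mathbb P_{\theta,\Sigma}(r\in\mathcal S)\ge1-\alpha$ whenever $\theta_r=\max_j\theta_j$. This is the familywise error rate (FWER) requirement of [1].

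A rule that knows the label of the winner is not a meaningful competitor, so our benchmark hides the labels and nothing else. Let $\Pi$ be the group of permutations that preserve each family, acting by $(\pi\theta)_{\pi(j)}=\theta_j$.

**Definition 2.4 (Oracle retention probability).**

$$
\beta_r(\theta,\Sigma)=\inf_{\mathcal S\text{ valid}}\ \frac1{|\Pi|}\sum_{\pi\in\Pi}\mathbb P_{\pi\theta,\Sigma}\big(\pi(r)\in\mathcal S\big).
$$

The rule in the infimum may be designed for this particular $\theta$ and $r$. By random relabeling, $\beta_r$ is also the infimum of $\mathbb P_{\theta,\Sigma}(r\in\mathcal S)$ over valid $\Pi$-equivariant rules. Hence every such rule has expected size at least $\sum_r\beta_r(\theta,\Sigma)$.

## 3 Testing Procedures

### 3.1 The Pairwise Approach

**Testing rule.** Call $\mathcal S$ a *witness rule* if it also produces, for each $r$, data-dependent probability weights $\hat\omega_{r,s}$ on the other candidates such that

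$$
\mathbb P_\theta\Big(r\notin\mathcal S\ \text{ and }\ \sum_{s\ne r}\hat\omega_{r,s}\theta_s\le\theta_r\Big)\le\alpha\qquad\text{for all }\theta .
$$

The max-statistic and Bonferroni rules are witness rules, with all weight on the most significant rival. So is any rule that learns weights on one subsample and tests the weighted comparison on another, as in [5]. The exponentially weighted rule of [1, 3] is one in the local limit, where its weights become uniform because the weighting parameter is $o(\sqrt n)$.

**A limitation.** Let $\theta^*\in\mathbb R^p$ have $\lceil p^{3/5}\rceil$ coordinates equal to $\sqrt{(2/25)\log p}$ and all others equal to zero.

**Theorem 3.1 (Witness rules).** Let $\Sigma=I$. Averaged over the relabelings of $\theta^*$, every witness rule has expected size at least $(1-\alpha-o(1))p$.

The proof is in Appendix E.

### 3.2 Proposed Method

**Motivation.** At $\theta^*$, no good candidate can be identified. Yet the histogram of $U$ shows that good candidates exist, which is enough to discard most of the others. We therefore use the whole histogram to bound the winner's merit from below.

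#### 3.2.1 Testing Rule

For $x\in\mathbb R^m$, let $N_x(t)=\#\{j:x_j>t\}$. For a finitely supported measure $\nu\geq0$ of mass $m$, define

$$
H_\nu(t)=\int\bar\Phi(t-a)\,\nu(da),\qquad h_\nu(t)=\int\phi(t-a)\,\nu(da),
$$

$$
T_x(\nu,b)=\int\frac{\{N_x(t)-H_\nu(t)\}^2}{h_\nu(t)}\,\frac{dt}{\pi\{1+(t-b)^2\}} .
$$

Call $b$ *plausible* for $x$ if $T_x(\nu,b)<2L/\alpha$ for some such $\nu$ supported on $(-\infty,b]$. Checking this is a convex problem in $\nu$. Set

$$
\hat b(x)=\min\Big\{\max_jx_j,\ \inf\{b:b\text{ is plausible for }x\}\Big\}.
$$

Since $T_x(\nu,b)$ is continuous in $x$, the function $\hat b$ is upper semicontinuous and hence measurable.

> **Algorithm 1.** *Input:* $U$, a family covariance $\Sigma$, and a level $\alpha$.
>
> 1. For each family $\ell$, with subvector $U^\ell$, compute $\hat b_\ell=\sigma_\ell\,\hat b(U^\ell/\sigma_\ell)$.
> 2. Let $z^*=\Phi^{-1}(1-\alpha/(2L))$.
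> 3. Return $\hat{\mathcal S}=\{r:U_r+z^*\bar\sigma>\max_\ell\hat b_\ell\}$.

#### 3.2.2 FWER Control

**Theorem 3.2 (FWER control).** The rule $\hat{\mathcal S}$ is valid.

**Proof.** Let $x\sim\mathcal N(a,I_m)$ and $\nu=\sum_j\delta_{a_j}$. Then $\mathbb EN_x=H_\nu$, and $\operatorname{Var}N_x\le h_\nu$ because $\Phi\bar\Phi\le\phi$. Therefore

$$
\mathbb E\,T_x(\nu,b)\le1\quad\text{for every }b. \tag{2}
$$

Let $r$ be a winner. Conditionally on $\zeta$, Markov's inequality and (2) show that $\hat b_\ell>\theta_r+\zeta_\ell$ has probability at most $\alpha/(2L)$. The event $U_r+z^*\bar\sigma\le\theta_r+\zeta_\ell$ also has probability at most $\alpha/(2L)$. A union bound over $\ell$ completes the proof. ∎

#### 3.2.3 Instance Optimality

The following is our main result.

**Theorem 3.3 (Instance optimality).** For all $\varepsilon>0$, $\alpha\in(0,1)$, $L\ge1$ and $\varrho\ge1$, there is a constant $C=C(\varepsilon,\alpha,L,\varrho)$ with the following property. For every $p$, every family covariance with $L$ families and $\bar\sigma\le\varrho\min_\ell\sigma_\ell$, every $\theta\in\mathbb R^p$ and every $r$,

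$$
\mathbb P_{\theta,\Sigma}(r\in\hat{\mathcal S})\ \le\ C\,\beta_r\big(\theta,(1+\varepsilon)\Sigma\big).
$$

The rule does not depend on $\varepsilon$, and for $L=1$ we may take $\varrho=1$. Summing over $r$ compares expected sizes. Summing over the non-winners compares expected numbers of false selections, which is the criterion of [1]. In particular, if some valid equivariant rule makes a vanishing number of false selections along a sequence of problems with bounded $L$ and $\varrho$, then so does ours with $1+\varepsilon$ times the data.

The proof rests on a deterministic statement. Suppose that the smoothed histogram of the merits resembles that of a measure lying below a boundary. Then, at slightly higher noise, no symmetric test can tell that any merit lies far above that boundary.

To state this, fix $\varepsilon\in(0,1/2]$ and write

$$
\eta=\varepsilon/20,\qquad v_i=1+i\eta,\qquad F_i^\rho(x)=\int e^{-(x-a)^2/(2v_i)}\rho(da),\qquad\langle x\rangle=1+|x| .
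$$

**Proposition 3.4 (Indistinguishability).** Let $\theta\in\mathbb R^m$ and $\mu=\sum_j\delta_{\theta_j}$. Let $\nu\ge0$ be finitely supported on $(-\infty,-3]$, and let $A\ge1$. Assume that

- **(H1)** $\big|\sqrt{F_1^\mu(x)}-\sqrt{F_1^\nu(x)}\big|\le A\langle x\rangle$ for all $x$;
- **(H2)** $F_1^\nu(\max_j\theta_j)\ge1$.

Let $\psi:\mathbb R^m\to[0,1]$ be symmetric, and let $\Psi(\theta')$ be its mean under $\mathcal N(\theta',(1+\varepsilon)I)$. Then, for every $u\ge0$,

$$
\Psi(\theta)\le\sup_{\max_j\theta'_j\le u}\Psi(\theta')+C_\varepsilon Ae^{-u/2}.
$$

The error term does not involve $m$ or the range of $\theta$. We prove the proposition in Appendix C and deduce Theorem 3.3 in Appendix D.

**Corollary 3.5.** For $L=1$ and every fixed $v\ge1$, we have $\mathbb E_{\theta^*,vI}|\hat{\mathcal S}|\le p^{1-1/(25v)+o(1)}$.

Together with Theorem 3.1, this shows that no choice of weights makes a witness rule instance-optimal.

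**The extra data are needed.** An oracle with exactly our sample size cannot be matched.

**Theorem 3.6 (Necessity of $\varepsilon>0$).** Let $L=1$ and $\Sigma=I$. For every $K$ and all sufficiently large $p$, every valid rule $\mathcal S$ has a $\theta$ at which

$$
\mathbb E_\theta|\mathcal S|\ge K\sum_r\beta_r(\theta,I).
$$

Corollary 3.5 and Theorem 3.6 are proved in Appendix E.

## 4 Selection from Observational Data

As in [1], we now fix $p$ and let $n\to\infty$. Let $Q$ be a $(p-1)\times p$ matrix whose rows form an orthonormal basis of the contrasts. Put $\varphi=Q(s(Z)-M)$, and assume that $V=\operatorname{Cov}(\varphi)$ is nonsingular.

**Testing rule.** Use an independent pilot sample of size $o(n)$ to form a consistent estimate $\hat V$ and a working family covariance $\hat\Sigma$ with $Q\hat\Sigma Q^\top\succeq\hat V$. Assume that the parameters of $\hat\Sigma$ converge in probability to those of a family covariance $\Sigma$ with

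$$
V\prec Q\Sigma Q^\top\preceq\kappa V. \tag{3}
$$

If the scores have a family covariance, $\kappa$ can be arbitrarily close to $1$. For any collection of candidates, one can take $L=1$ and any $\kappa$ above the condition number of $V$.

Let $\hat{\mathcal S}_n$ be the output of Algorithm 1 for $\hat\Sigma$ and $U=\sqrt n\hat M+Q^\top\xi'$, where $\xi'\sim\mathcal N(0,Q\hat\Sigma Q^\top-\hat V)$ is auxiliary noise.

**Near ties.** Selection is hard when the gaps are of order $n^{-1/2}$. Suppose that all candidates tie under $P$, and define

$$
dP_{n,\theta}=\{1+n^{-1/2}(Q\theta)^\top V^{-1}\varphi\}\,dP .
$$

Then $\sqrt n\,QM(P_{n,\theta})\to Q\theta$. Call a sequence of procedures *locally valid* if it retains $r$ with limiting probability at least $1-\alpha$ under $P_{n,\theta}$ whenever $r$ is the unique maximizer of $\theta$.

**Theorem 4.1.** Let Assumptions 2.1–2.2 and (3) hold under $P$.

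1. Every winner $r$ satisfies $\liminf_nP(r\in\hat{\mathcal S}_n)\ge1-\alpha$.
2. Suppose all candidates tie under $P$. Then $\hat{\mathcal S}_n$ is locally valid. Moreover, let $\mathcal S_n$ be any locally valid procedure based on $\lfloor n/\{\kappa(1+\varepsilon)\}\rfloor$ raw observations. For all $\theta$ and $r$,

$$
\limsup_nP_{n,\theta}(r\in\hat{\mathcal S}_n)\le C\liminf_n\frac1{|\Pi|}\sum_{\pi\in\Pi}P_{n,\pi\theta}\big(\pi(r)\in\mathcal S_n\big),
$$

where $C$ depends only on $\varepsilon$, $\alpha$, $L$ and $\bar\sigma/\min_\ell\sigma_\ell$.

The competitor may know $P$, including its nuisance functions. Our rule needs no stability assumption on the nuisance estimates. The proof is in Appendix F.

## 5 Conclusion

One threshold rule attains, up to a constant, the smallest valid selection set at every configuration of risks. The price of not knowing the configuration is an arbitrarily small fraction of extra data, and this price cannot be avoided. Reaching the optimum requires evidence that no named rival provides.

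The result has three limitations. We have not optimized the constant, which the proof makes large for small $\varepsilon$, and we make no claim about numerical performance for small $p$. For a covariance without family structure, we pay either the factor $\kappa$ in sample size or a constant that depends on $p$. Finally, the passage from Gaussian to observational data keeps $p$ fixed.

## Appendix A: Notation Summary

| Symbol | Meaning |
|---|---|
| $\phi_v$, $\phi$, $\bar\Phi$ | Density of $\mathcal N(0,v)$; standard normal density and upper tail |
| $\langle x\rangle$, $x_+$ | $1+\lvert x\rvert$ and $\max(x,0)$ |
| $v_i$ | $1+i\eta$, where $\eta=\varepsilon/20\le1/40$ |
| $F_i^\rho$ | Unnormalized Gaussian smoothing of $\rho$ at variance $v_i$ |
| $c$, $C$ | Positive constants that may change from line to line |

We use two elementary facts. For $i<j$ and $\rho\ge0$,

$$
F_i^\rho*\phi_{(j-i)\eta}=\sqrt{v_i/v_j}\,F_j^\rho,\qquad
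F_i^\rho(x)\le F_j^\rho(y)\exp\Big\{\frac{(x-y)^2}{2(j-i)\eta}\Big\}. \tag{4}
$$

The second holds atom by atom, because $(y-a)^2/v_j\le(x-a)^2/v_i+(x-y)^2/(v_j-v_i)$.

## Appendix B: Related Work

**Evaluation of HTE estimators.** We take the relative error from [2] and the selection problem from [1]. Lan and Syrgkanis [7] bound the regret of an aggregated estimator, which is a different goal from a confidence set.

**Argmin inference.** Classical work studies invariant rules for a specified configuration [8] and worst-case subset size [9]. Model confidence sets [10] and the methods of [3, 5] allow general dependence. The validity results of [3, 5] also cover non-Gaussian data with growing $p$, which ours do not. Painsky [11, 12] proves worst-case lower bounds for threshold rules in multinomial and dependent binomial models. We know of no earlier rule that matches the best equivariant rule at every mean vector.

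**Borrowed ideas.** The relabeling benchmark comes from compound decision theory [13, 14]. Our statistic is an integrated form of higher criticism [15]. Optimizing over all mixing measures that fit the data follows [16, 17].

Several tools in the proofs are also standard:

- The duality in Lemma C.4 is in the spirit of [18].
- Deconvolution by imaginary noise is from [19].
- The interlacing product in Lemma C.2 is a classical construction of Pick functions.
- Lemma C.5 adapts the blanket argument for privacy amplification by shuffling [20].
- Theorem 3.6 uses the familiar device of many nearly orthogonal alternatives [21].

## Appendix C: Proof of Proposition 3.4

In this appendix, constants depend only on $\varepsilon$. Let $\mu_-$ and $\mu_+$ be the restrictions of $\mu$ to $(-\infty,0]$ and $(0,\infty)$, and put $D_i=1+F_i^{\mu_-}$. The inequality in (4) also holds for the $D_i$. We may assume

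$$
\max_j\theta_j>u\ge2\log A+C_0
$$

for a large constant $C_0$, since otherwise the claim is trivial.

The plan is to replace the atoms above $u$, together with a small fraction of $\mu_-$, by atoms at or below $u$. Lemmas C.1–C.4 construct the replacement. Lemma C.5 shows that the untouched atoms conceal it.

### C.1 The negative atoms dominate

**Lemma C.1.** We have $F_1^{\mu_-}(0)\ge1$, and for all $x$,

$$
F_1^{\mu+\nu}(x)\le CA^2\langle x\rangle^2e^{-cx_+^2}D_3(x).
$$

**Proof.** The function $F_1^\nu$ decreases to zero on $[0,\infty)$. By (H2), there is $x_1\ge\max_j\theta_j$ with $F_1^\nu(x_1)=1$. Because of the supports of the two measures,

$$
F_1^\nu(x)e^{(x^2+6x)/(2v_1)}\text{ is nonincreasing},\qquad F_1^{\mu_+}(x)e^{x^2/(2v_1)}\text{ is nondecreasing}. \tag{5}
$$

For $y\in\{x_1-3,x_1-2\}$, it follows that $F_1^\nu(y)\ge e^{3x_1/2}\ge16A^2\langle y\rangle^2$. Then (H1) gives $F_1^\mu(x_1-2)\le2F_1^\nu(x_1-2)$.

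Now let $x\le x_1-3$. By (5), $F_1^{\mu_+}(x)/F_1^\nu(x)\le2e^{-3/v_1}\le1/4$. Also, (H1) gives $F_1^\nu(x)\le2F_1^\mu(x)+2A^2\langle x\rangle^2$. Combining the two,

$$
F_1^\nu(x)\le4F_1^{\mu_-}(x)+4A^2\langle x\rangle^2\qquad(x\le x_1-3). \tag{6}
$$

In particular, $F_1^{\mu_-}(0)\ge F_1^{\mu_-}(x_1-3)\ge1$.

On $[x_1-3,x_1]$, bound $F_1^\nu$ by its value at $x_1-3$ and apply (6) and (4). Beyond $x_1$, we have $F_1^\nu\le1$. Using (H1) once more,

$$
F_1^{\mu+\nu}(x)\le CA^2\langle x\rangle^2D_2(x)\qquad\text{for all }x.
$$

This proves the lemma for $x\le0$.

Put $x_2=(x_1-3)\sqrt{v_2/v_1}$. Atom by atom, $F_2^{\mu_-}(x_2)\ge F_1^{\mu_-}(x_1-3)\ge1$. On $[0,x_2]$ we therefore have $D_2\le2F_2^{\mu_-}\le2e^{-cx^2}D_3$, which proves the lemma there.

Finally, let $x>x_2$. Since $C_0$ is large, $x-x_1\ge cx$. All atoms of $\mu+\nu$ lie at or below $x_1$, so

$$
F_1^{\mu+\nu}(x)\le F_1^{\mu+\nu}(x_1)e^{-(x-x_1)^2/(2v_1)}\le CA^2\langle x\rangle^2e^{-cx^2}.\qquad∎
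$$

### C.2 An entire substitute for the absolute value

The dual functions below are nonpositive to the left of $u$ but may oscillate to its right. The next lemma removes the oscillation at polynomial cost, whatever the number of zeros.

**Lemma C.2.** Let $f\not\equiv0$ be entire, real on $\mathbb R$ and nonpositive on $(-\infty,1]$, and let $t_0\ge1$. There is an entire function $f^*$, real on $\mathbb R$, such that

1. $f^*\ge|f|$ on $(-\infty,t_0]$;
2. $f^*(t)\le2\langle t\rangle|f(t)|$ for $t\le0$;
3. $|f^*(z)|\le C\langle z\rangle^2\max_{|z'-z|=1}|f(z')|$ for all $z\in\mathbb C$.

**Proof.** Let $1\le c_1<\dots<c_k$ be the zeros of odd order of $f$ in $(-\infty,t_0]$. Define

$$
w(z)=\prod_{i=1}^k(1-z/c_i)^{(-1)^i},\qquad f^*=-f\cdot(w+1/w).
$$

The poles of $w+1/w$ are simple and lie at zeros of $f$, so $f^*$ is entire. On $(-\infty,t_0]$, the functions $-f$ and $w$ have the same sign, and $|w+1/w|\ge2$. This proves part 1.

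Fix $z\notin[1,\infty)$ and let $\lambda(s)=\log|1-sz|$ for $s\in[0,1]$. This function vanishes at $0$. It first decreases and then increases, with either phase possibly empty. Pairing consecutive factors expresses $-\log|w(z)|$ as a sum of increments of $\lambda$ over disjoint intervals. Hence

$$
\big|\log|w(z)|\big|\le\max\lambda-\min\lambda .
$$

Here $\max\lambda\le\log\langle z\rangle$. For real $z\le0$ we have $\min\lambda=0$, which proves part 2.

For nonreal $z$ we have $|1-sz|\ge|\operatorname{Im}z|/|z|$, and so $|f^*(z)|\le2\langle z\rangle^2|f(z)|/|\operatorname{Im}z|$. The mean of $-\log|\operatorname{Im}z'|$ over any unit circle is at most $\log2$. Part 3 now follows from the subharmonicity of $\log|f^*|$. ∎

### C.3 Additive statistics cannot detect the large atoms

**Lemma C.3.** There is a constant $C_1\ge1$ with the following property. Put

$$
\gamma=C_1A^2e^{-u},\qquad\mu^\circ(dt)=\mathbf 1\{t>u\}\,\mu(dt)+\gamma\langle t\rangle^{-4}\mu_-(dt).
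$$

If $g$ is Lipschitz with $|g'|\le D_9^{-1/2}$, and $f=g*\phi_{v_8}$ is nonpositive on $(-\infty,u]$, then $\int f\,d\mu^\circ\le\gamma$.

**Proof.** Assume $f\not\equiv0$, and let $B=1+\int|f(t)|\langle t\rangle^{-4}\mu_-(dt)$. Throughout, $k$ ranges over the integers $k\le0$ for which $n_k=\mu((k-1,k])\ge1$. By (4),

$$
n_ke^{-(x-k)^2/(2v_8)}\le CD_9(x),\qquad F_3^{\mu_-}(x)\le C\sum_kn_ke^{-(x-k)^2/(2v_4)}. \tag{7}
$$

*Step 1: bounds on $g$.* The first inequality in (7) gives

$$
|g(x)-g(k)|\le Cn_k^{-1/2}|x-k|\,e^{(x-k)^2/(4v_8)}.
$$

Hence $|f(t)-g(k)|\le Cn_k^{-1/2}$ for $t\in(k-1,k]$. Averaging over the $n_k$ atoms in this interval gives $|g(k)|\le CBn_k^{-1/2}\langle k\rangle^4$. Therefore

$$
|g(x)|\le CBn_k^{-1/2}\langle k\rangle^4\langle x-k\rangle e^{(x-k)^2/(4v_8)}. \tag{8}
$$

Square (8) at $x=0$, multiply by $n_ke^{-k^2/(2v_4)}$ and sum over $k$. By (7), $g(0)^2F_3^{\mu_-}(0)\le CB^2$. Since $F_3^{\mu_-}(0)\ge1$ and $|g'|\le1$,

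$$
|g(x)|\le CB\langle x\rangle. \tag{9}
$$

*Step 2: a function with the right signs.* The function $f$ is entire, and $|f(a+ib)|\le e^{b^2/(2v_8)}(|g|*\phi_{v_8})(a)$. Inserting (8) and (9) and completing the square,

$$
|f(a+ib)|\le CBe^{b^2/(2v_8)}\min\Big\{\langle a\rangle,\ n_k^{-1/2}\langle k\rangle^4\langle a-k\rangle e^{(a-k)^2/(2v_8)}\Big\}.
$$

Apply Lemma C.2 with $t_0=\max_j\theta_j$, and put $\tilde f(z)=ze^zf^*(z)$. By part 3 of that lemma, for every $k$,

$$
|\tilde f(a+ib)|\le CB\langle a\rangle^4e^a\,e^{b^2/(2v_8)+2|b|}\min\Big\{1,\ n_k^{-1/2}\langle k\rangle^4e^{(a-k)^2/(2v_8)+2|a-k|}\Big\}. \tag{10}
$$

*Step 3: deconvolution.* Define

$$
\tilde g(y)=\frac1{\sqrt{2\pi v_1}}\int\tilde f(a+ib)\,e^{(a+ib-y)^2/(2v_1)}\,db .
$$

The integral converges because $v_1<v_8$. By Cauchy's theorem, it does not depend on $a$.

Taking $a=y$ gives $\tilde g(y)=\mathbb E\tilde f(y+i\sqrt{v_1}\xi)$ with $\xi$ standard normal. The mean value property then gives $\tilde g*\phi_{v_1}=\tilde f$ on $\mathbb R$. Also, (10) gives $|\tilde g(y)|\le CB\langle y\rangle^4e^y$.

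Taking $a=(y+k)/2$ instead gives

$$
\tilde g(y)^2n_ke^{-\frac{(y-k)^2}{2v_4}}\le CB^2\langle y\rangle^8\langle k\rangle^{16}\exp\Big\{y+k+2|y-k|+\frac{(y-k)^2}4\Big(\frac1{v_1}+\frac1{v_8}-\frac2{v_4}\Big)\Big\}.
$$

The coefficient of $(y-k)^2$ is negative because $\eta<1/20$. Since $k\le0$, we also have $y+k\le2|y-k|-|y|-|k|$. The right side is thus at most $CB^2e^{-(|y|+|k|)/2}$. Sum over $k$, use (7), and combine with the first bound on $\tilde g$ to get

$$
|\tilde g(y)|\sqrt{D_3(y)}\le CB\big(\langle y\rangle^4e^y+e^{-|y|/4}\big). \tag{11}
$$

*Step 4: comparison with $\nu$.* By (H1) and Lemma C.1,

$$
|F_1^\mu(y)-F_1^\nu(y)|\le CA^2\langle y\rangle^2e^{-cy_+^2}\sqrt{D_3(y)}.
$$

Since $\tilde f\le0$ on the support of $\nu$, (11) yields

$$
\int\tilde f\,d\mu\le\int\tilde f\,d(\mu-\nu)=\frac1{\sqrt{2\pi v_1}}\int\tilde g\,(F_1^\mu-F_1^\nu)\,dy\le CA^2B .
$$

On the support of $\mu$, Lemma C.2 gives three lower bounds:

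- $\tilde f\ge-C\langle t\rangle^{-4}|f|$ for $t\le0$;
- $\tilde f\ge0$ for $0<t\le u$;
- $\tilde f\ge e^u|f|$ for $t>u$.

Hence $\int_{t>u}|f|\,d\mu\le C_1A^2e^{-u}B=\gamma B$. Because $f\le0$ on the support of $\mu_-$,

$$
\int f\,d\mu^\circ\le\gamma B-\gamma(B-1)=\gamma.\qquad∎
$$

From now on we assume $\gamma\le1/2$, since otherwise the proposition is trivial. For a measure $\rho$ with the same mass as $\mu^\circ$, put

$$
G_\rho(t)=\int\bar\Phi\big((t-a)/\sqrt{v_8}\big)\,(\mu^\circ-\rho)(da).
$$

**Lemma C.4.** There is a finitely supported $\rho\ge0$ on $(-\infty,u]$, with the same mass as $\mu^\circ$, such that $\int|G_\rho|D_9^{-1/2}dt\le2\gamma$. Moreover,

$$
F_9^{\mu^\circ}(t)\le C\gamma\langle t\rangle^{-4}D_{12}(t).
$$

**Proof.** The admissible functions $G_\rho$ form a convex subset of $L_1(D_9^{-1/2}dt)$. By the Hahn–Banach theorem and integration by parts, its distance from zero is

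$$
\sup_{|g'|\le D_9^{-1/2}}\ \inf_\rho\int g'G_\rho\,dt=\sup_{|g'|\le D_9^{-1/2}}\Big\{\int f\,d\mu^\circ-\mu^\circ(\mathbb R)\sup_{t\le u}f(t)\Big\},\qquad f=g*\phi_{v_8}.
$$

A function with $\sup_{t\le u}f=\infty$ contributes $-\infty$. Otherwise, subtract this supremum from $g$ and apply Lemma C.3. The distance is at most $\gamma$, which proves the first claim.

For the second claim, let $\mu_>$ be the restriction of $\mu$ to $(u,\infty)$. For $x\ge u$, Lemma C.1 gives $F_1^{\mu_>}(x)\le CA^2e^{-cx^2}D_3(x)$. For $x<u$, we have atom by atom

$$
F_1^{\mu_>}(x)\le F_1^{\mu_>}(u)e^{-(u-x)^2/(2v_1)},\qquad D_3(u)\le D_3(x)e^{(u-x)^2/(2v_3)}.
$$

In both cases, $F_1^{\mu_>}(x)\le CA^2e^{-c(u^2+x^2)}D_3(x)$.

For the rest of $\mu^\circ$, use $\langle a\rangle^{-4}\le\langle x\rangle^{-4}\langle x-a\rangle^4$ and absorb the last factor by raising $v_1$ to $v_3$. Altogether,

$$
F_1^{\mu^\circ}(x)\le C\gamma\langle x\rangle^{-4}D_3(x).
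$$

Convolve with $\phi_{8\eta}$, and use (4) and $\langle x\rangle^4\phi_{8\eta}(x)\le C\phi_{9\eta}(x)$. ∎

### C.4 From additive statistics to all symmetric tests

**Lemma C.5.** Let $\chi$ be a counting measure with $m-m'$ atoms, and let $\tilde U$ consist of these atoms plus independent $\mathcal N(0,v_{20})$ noise. For $y\in\mathbb R^{m'}$, put $\psi_\chi(y)=\mathbb E\,\psi(y+\sqrt{12\eta}\,\xi,\tilde U)$, with $\xi$ an independent standard normal vector. Then

$$
|\partial_i\psi_\chi(y)|\le C\{1+F_{12}^\chi(y_i)\}^{-1/2}.
$$

**Proof.** Let $g(x)$ be the expectation above when the $i$th argument of $\psi$ is fixed at $x$. Then $\partial_i\psi_\chi(y)=(g*\phi'_{12\eta})(y_i)$. For $j\ge1$, let $I_j=[y_i-j,y_i+j]$.

A coordinate of $\tilde U$ with mean $a$ is a mixture that, with probability $2j\inf_{x\in I_j}\phi_{v_{20}}(x-a)$, is drawn uniformly from $I_j$. Let $N$ be the number of coordinates so drawn. By (4),

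$$
\mathbb EN\ge cF_{12}^\chi(y_i)e^{-j^2/(16\eta)}.
$$

Condition on which coordinates these are and on all the remaining arguments, and let $x$ be uniform on $I_j$. Then $\psi$ is a symmetric function of $N+1$ i.i.d. variables, with variance at most $1$. Its centered one-variable projections are orthogonal and have equal variances, so each has variance at most $1/(N+1)$. By Jensen's inequality,

$$
\operatorname{Var}_{x\sim\mathrm{Unif}(I_j)}g(x)\le\mathbb E\frac1{N+1}\le\int_0^1e^{-t\,\mathbb EN}dt\le\frac{Ce^{j^2/(16\eta)}}{1+F_{12}^\chi(y_i)} .
$$

The kernel $\phi'_{12\eta}$ is odd. On each shell $j-1<|x-y_i|\le j$, we may therefore subtract from $g$ its mean over $I_j$. This gives

$$
|\partial_i\psi_\chi(y)|\le C\{1+F_{12}^\chi(y_i)\}^{-1/2}\sum_{j\ge1}j^2\exp\Big\{\frac{j^2}{32\eta}-\frac{(j-1)^2}{24\eta}\Big\},
$$

and the series converges. ∎

**Proof of Proposition 3.4.** Take $\rho$ from Lemma C.4 and write $G=G_\rho$.

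*Step 1: rounding.* Let $\omega$ be uniform on $(0,1)$. For a finitely supported measure $\lambda$, define a counting measure $[\lambda]$ by

$$
[\lambda](t,\infty)=\lfloor\lambda(t,\infty)+\omega\rfloor.
$$

Then $\mathbb E[\lambda]=\lambda$, the tails of $\lambda$ and $[\lambda]$ differ by less than $1$, and each atom's mass is rounded up or down.

It follows that $[\mu^\circ]\le\mu$, with equality on $(u,\infty)$, and that $[\rho]$ and $[\mu^\circ]$ have the same mass. Put $\chi=\mu-[\mu^\circ]$. Then $\chi+[\rho]$ is the counting measure of a vector $\theta^\omega\in(-\infty,u]^m$.

A Gaussian bump of height one has total variation $2$, and $\mu-\mu^\circ\ge\mu_-/2$. Hence $F_{12}^\chi\ge F_{12}^{\mu_-}/2-2$, and so $1+F_{12}^\chi\ge D_{12}/5$.

*Step 2: transport.* Let $y$ and $y'$ be the atoms of $[\mu^\circ]$ and $[\rho]$, each with independent $\mathcal N(0,v_8)$ noise added. Since $v_8+12\eta=1+\varepsilon$, the conditional means of $\psi_\chi(y)$ and $\psi_\chi(y')$ given $\omega$ are $\Psi(\theta)$ and $\Psi(\theta^\omega)$.

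Sort both vectors and integrate the bound of Lemma C.5 along the segment between them. This gives

$$
|\Psi(\theta)-\mathbb E\Psi(\theta^\omega)|\le C\int D_{12}(t)^{-1/2}\,\mathbb E|N_y(t)-N_{y'}(t)|\,dt. \tag{12}
$$

*Step 3: the counts.* Let

$$
R(t)=\int\bar\Phi\big(|t-a|/\sqrt{v_8}\big)\,(\mu^\circ+\rho)(da)
$$

be the expected number of atoms that the noise moves across $t$. Before noise is added, the two counts differ on average by $|(\mu^\circ-\rho)(t,\infty)|\le|G(t)|+R(t)$. Hence $\mathbb E|N_y-N_{y'}|\le|G|+2R$.

Alternatively, given $\omega$, the mean of $N_y-N_{y'}$ is within $2$ of $G$, and its conditional variance has expectation at most $R$. Hence $\mathbb E|N_y-N_{y'}|\le|G|+2+\sqrt R$. Together,

$$
\mathbb E|N_y-N_{y'}|\le|G|+3\min(R,\sqrt R).
$$

*Step 4: conclusion.* We have $F_9^\rho-F_9^{\mu^\circ}=\sqrt{2\pi v_9}\,G*\phi_\eta'$ and $R\le F_9^{\mu^\circ+\rho}$. Therefore

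$$
\min(R,\sqrt R)\le\sqrt{2F_9^{\mu^\circ}}+C\,|G|*|\phi_\eta'| .
$$

By (4), $D_{12}^{-1/2}*|\phi'_\eta|\le CD_9^{-1/2}$. Lemma C.4 now bounds the right side of (12) by

$$
C\int|G|D_9^{-1/2}dt+C\sqrt\gamma\int\langle t\rangle^{-2}dt\le C\sqrt\gamma\le CAe^{-u/2}.\qquad∎
$$

## Appendix D: Proof of Theorem 3.3

Constants may now depend on $(\varepsilon,\alpha,L,\varrho)$. A rule can add noise to its input, so $\beta_r(\theta,v\Sigma)$ is nondecreasing in $v$. We may therefore assume $\varepsilon\le1/2$.

**Lemma D.1.** For $x\in\mathbb R^m$, let $\hat F_x(y)=\sqrt{2\pi v_1}\sum_j\phi_\eta(y-x_j)$.

1. For all $\nu$, $b$ and $y$, we have $\big|\sqrt{\hat F_x(y)}-\sqrt{F_1^\nu(y)}\big|\le C\sqrt{T_x(\nu,b)}\,\langle y-b\rangle$.
2. If $\nu$ is supported on $(-\infty,-3]$, $T_x(\nu,-3)<2L/\alpha$, and $x^*=\max_jx_j$ exceeds a large constant, then $F_1^\nu(x^*)\ge1$.

**Proof.** Integration by parts gives $\hat F_x-F_1^\nu=-\sqrt{2\pi v_1}\,(N_x-H_\nu)*\phi'_\eta$. By Cauchy–Schwarz and the bound $\langle t\rangle^2\phi_\eta'(t)^2\le C\phi_\eta(t)$,

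$$
|\hat F_x(y)-F_1^\nu(y)|^2\le C\,T_x(\nu,b)\,\langle y-b\rangle^2F_1^\nu(y).
$$

This implies part 1.

For part 2, on $[x^*-1,x^*)$ we have $N_x\ge1$ and $H_\nu\le h_\nu\le h_\nu(x^*-1)$. The bound on $T_x$ therefore forces $h_\nu(x^*-1)\ge c/(x^*)^2$. For large $x^*$ and all $a\le0$,

$$
(x^*-1-a)^2-(x^*-a)^2/v_1\ge c(x^*)^2.
$$

Hence $F_1^\nu(x^*)\ge e^{c(x^*)^2}h_\nu(x^*-1)\ge1$. ∎

Let $\mathcal S$ be a valid equivariant rule for covariance $(1+\varepsilon)\Sigma$, and define $q$ by

$$
\mathbb P_{\theta,(1+\varepsilon)\Sigma}(r\in\mathcal S)=\bar\Phi(q).
$$

Validity and mutual absolute continuity give $q<\infty$. We must show that $\mathbb P_{\theta,\Sigma}(r\in\hat{\mathcal S})\le C\bar\Phi(q)$, so we may assume that $q$ exceeds a large constant.

**Step 1: a good event.** Write $\zeta=\Lambda^{1/2}w$ with $w\sim\mathcal N(0,I_L)$. Put

$$
\vartheta_j=\theta_j+\zeta_{\ell(j)},\qquad U_\ell^*=\max_{\ell(j)=\ell}U_j,\qquad\nu_\ell=\sum_{\ell(j)=\ell}\delta_{\vartheta_j/\sigma_\ell}.
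$$

Let $\mathcal E$ be the event on which the following three conditions hold.

- **(a)** For all $\ell$ and $y$, $\big|\sqrt{\hat F_{U^\ell/\sigma_\ell}(y)}-\sqrt{F_1^{\nu_\ell}(y)}\big|\le Cq\,\langle y-\vartheta_r/\sigma_\ell\rangle$.
- **(b)** In each family $\ell$, at most $2q^2$ indices have $\vartheta_j>U_\ell^*$.
- **(c)** $d\le(1+\varepsilon/4)q$, where $d^2=\|w\|^2+\xi_r^2+\sum_{j\ne r}(\vartheta_j-U^*_{\ell(j)})_+^2/\sigma_{\ell(j)}^2$.

For (a), condition on $w$ and consider the supremum over $y$ of the left side divided by $\langle y-\vartheta_r/\sigma_\ell\rangle$. Its mean is at most $C$, by Lemma D.1 and (2). It is $C$-Lipschitz in $\xi$, because $\sqrt{\hat F_x(y)}$ is a constant times the Euclidean norm of $(\sqrt{\phi_\eta(y-x_j)})_j$. By Gaussian concentration, (a) fails with probability at most $Le^{-q^2}$.

If (b) fails in a family, its $\lfloor2q^2\rfloor+1$ best candidates all have $\xi_j<0$. So (b) also fails with probability at most $Le^{-q^2}$.

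For (c), let $x\sim\mathcal N(a,I)$. For $s>0$, choose $t$ with $\sum_j(a_j-t)_+^2=s$. Then

$$
\mathbb P\Big(\sum_j(a_j-\max_kx_k)_+^2\ge s\Big)\le\mathbb P(\max_kx_k\le t)\le\prod_je^{-(a_j-t)_+^2/2}=e^{-s/2}.
$$

Apply this to each family with $r$ removed, noting that removing $r$ from the maximum can only increase the sum. The resulting terms are independent of each other and of $(w,\xi_r)$. Thus $d^2$ is stochastically dominated by $\chi^2_{3L+1}$.

Altogether, $\mathbb P(\mathcal E^c)\le C\bar\Phi(q)$. It remains to show that $r\notin\hat{\mathcal S}$ on $\mathcal E$. Suppose, for a contradiction, that some outcome in $\mathcal E$ has $r\in\hat{\mathcal S}$. Fix this outcome and define the deterministic vector

$$
\theta'_j=\min(\vartheta_j,U^*_{\ell(j)})\quad(j\ne r),\qquad\theta_r'=U_r+\sigma_{\ell(r)}\,\varepsilon q/10 .
$$

By (c), the Mahalanobis distance from $\theta$ satisfies

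$$
\|\Sigma^{-1/2}(\theta'-\theta)\|\le d+\varepsilon q/10\le(1+0.35\varepsilon)q. \tag{13}
$$

**Step 2: the rule $\mathcal S$ often retains $r$ at $\theta'$.** Consider a family $\ell$ in which some $\theta'_j$ exceeds $\theta'_r$. Then

$$
U_\ell^*>\theta'_r>U_r+z^*\bar\sigma>\hat b_\ell .
$$

Hence there is $b<U_r+z^*\bar\sigma$ such that $b/\sigma_\ell$ is plausible, with some measure $\nu$.

Change coordinates by $t\mapsto(t-b)/\sigma_\ell-3$. Then $\nu$ is supported on $(-\infty,-3]$, and $\theta'_r$ becomes a number $u\ge cq$. By (c), $\vartheta_r$ becomes a number of size at most $Cu$.

Let $\mu$ be the counting measure of the transformed $\theta'_j$ with $\ell(j)=\ell$ and $j\ne r$. By (b), it differs from the transformed $\nu_\ell$ in at most $2q^2+1$ atoms, which changes $\sqrt{F_1}$ by at most $Cq$. Combining this with (a) and part 1 of Lemma D.1 gives (H1) with $A=Cu^2$.

The largest atom of $\mu$ lies between $u$ and the transformed $U^*_\ell$. Part 2 of Lemma D.1 and the monotonicity of $F_1^\nu$ therefore give (H2).

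Now view the probability that $\mathcal S$ discards $r$ as a function of these coordinates with their individual noise, averaging over everything else. By equivariance, this is a symmetric test. By Proposition 3.4, we can replace these means by means at most $\theta_r'$ while lowering the discard probability by at most

$$
Cu^2e^{-u/2}\le\frac{1-\alpha}{2L}.
$$

This holds whatever the means in the other families are, so we can treat the families one after another. At the end $r$ is a winner, and it is discarded with probability at most $\alpha$. Therefore

$$
\mathbb P_{\theta',(1+\varepsilon)\Sigma}(r\in\mathcal S)\ge(1-\alpha)/2 .
$$

**Step 3: the contradiction.** By the Neyman–Pearson lemma, $\Phi^{-1}$ of the probability of any event is $1$-Lipschitz in the mean, for the Mahalanobis distance. With (13), this gives

$$
-q\ge\Phi^{-1}\Big(\frac{1-\alpha}2\Big)-\frac{1+0.35\varepsilon}{\sqrt{1+\varepsilon}}\,q .
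$$

Since $1+0.35\varepsilon<\sqrt{1+\varepsilon}$, this is impossible for large $q$. ∎

## Appendix E: Proofs of Theorem 3.1, Corollary 3.5 and Theorem 3.6

**Proof of Theorem 3.1.** Put $m=\lceil p^{3/5}\rceil$ and $\Delta^2=(2/25)\log p$. Fix $r$, and place the means $\Delta$ at uniformly random distinct indices $s_1,\dots,s_m\ne r$. Raise $\theta_r$ from $0$ to $p^{-1/100}$, which changes all probabilities by $o(1)$.

Let $\mathbb E_0$ refer to the same experiment with $\theta_{s_1}$ reset to $0$. Under it, given $s_2,\dots,s_m$, the index $s_1$ is uniform on $p-m$ values and independent of the data. Hence $\mathbb E_0\hat\omega_{r,s_1}\le1/(p-m)$. The likelihood ratio has fourth moment $e^{6\Delta^2}$, so Hölder's inequality gives

$$
\mathbb E\sum_{s\neq r}\hat\omega_{r,s}\theta_s=\Delta m\,\mathbb E\hat\omega_{r,s_1}\le\Delta m\,e^{3\Delta^2/2}(p-m)^{-3/4}=p^{-3/100+o(1)}.
$$

With probability tending to one, the weighted average is thus below $\theta_r$. So $r$ is discarded with probability at most $\alpha+o(1)$. Sum over the $p-m$ candidates of merit zero. ∎

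**Oracle rules.** Let $\Sigma=vI$. Any symmetric level-$\alpha$ test of $\max_j\theta_j\le b$ yields a valid equivariant rule: if the test rejects, keep $\{r:U_r\ge b-\sqrt v\,\Phi^{-1}(1-\alpha)\}$, and otherwise keep all candidates.

We use tests based on $\sum_jg(U_j)$, where $g(x)=\mathbb Ef(x+i\sqrt v\xi)$ and $f$ is a polynomial times an exponential. The Hermite expansion of $g$ gives

$$
\mathbb Eg(t+\sqrt v\xi)=f(t),\qquad J(t):=\mathbb Eg(t+\sqrt v\xi)^2=\sum_{k\ge0}\frac{v^kf^{(k)}(t)^2}{k!}=\mathbb E|f(t+\sqrt v\xi_{\mathbb C})|^2,
$$

where $\xi_{\mathbb C}$ has density $e^{-|z|^2}/\pi$ on $\mathbb C$.

**Proof of Corollary 3.5.** With $\Delta$ as above, take $b=\Delta-1$ and $f(t)=t^2(t-b)e^t$. Then $\sup_{t\le\Delta}J(t)=p^{o(1)}$. The statistic has nonpositive mean under the null and mean at least $p^{3/5}$ at $\theta^*$. In both cases, its variance is at most $p^{1+o(1)}$.

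Reject when the statistic exceeds $p^{0.55}$. By Chebyshev's inequality, the level tends to zero and the type II error is at most $p^{-1/5+o(1)}$. Hence, for every fixed $v\ge1$,

$$
\sum_r\beta_r(\theta^*,vI)\le m+p^{4/5+o(1)}+p\,\bar\Phi\big(b/\sqrt v-\Phi^{-1}(1-\alpha)\big)=p^{1-1/(25v)+o(1)}.
$$

Apply Theorem 3.3 and let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 3.6.** Fix $\gamma>0$, and choose $b\ge1$ with $\bar\Phi(b-\Phi^{-1}(1-\alpha))\le\gamma$. For $k=1,\dots,k_0$, put

$$
\Delta_k=2b+2+k,\qquad m_k=\lfloor B\sqrt p\,e^{-\Delta_k^2/2}\rfloor.
$$

Let $\theta^{(k)}$ have $m_k$ coordinates equal to $\Delta_k$ and the rest equal to zero. We choose $B$ large, then $k_0$ large, and then let $p\to\infty$.

*Each oracle succeeds.* Take $v=1$ and $f(t)=t^2(t-b-1)e^{\Delta_kt}$. Completing the square gives $J(0)\le C\Delta_k^6e^{\Delta_k^2}$ with an absolute constant $C$. Also, $f(\Delta_k)\ge\Delta_k^3e^{\Delta_k^2}/2$. At $\theta^{(k)}$, the statistic therefore has mean at least $cB\sqrt{pJ(0)}$ and variance at most $(1+o(1))pJ(0)$.

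Reject above $t_0=\sqrt{3pJ(0)/\alpha}$. For $B=B(\alpha,\gamma)$ large, the power is at least $1-\gamma$.

To check the level, note that $f<0$ on $(-\infty,b]\setminus\{0\}$, and that $J$ is continuous and vanishes at $-\infty$. So $J\le2J(0)+C_k|f|$ on $(-\infty,b]$, with $C_k$ free of $p$. For a null vector, put $s=\sum_j|f(\theta_j)|$. Chebyshev's inequality bounds the rejection probability by

$$
\frac{2pJ(0)+C_ks}{(t_0+s)^2}\le\frac{2\alpha}3+\frac{C_k}{t_0}\le\alpha .
$$

Thus $\sum_r\beta_r(\theta^{(k)},I)\le2\gamma p+m_k\le3\gamma p$.

*No single rule succeeds.* Let $\mathcal L_k$ be the likelihood ratio of a random relabeling of $\theta^{(k)}$ against $\theta=0$. The overlap of two random supports is hypergeometric, and its moment generating function is at most that of the corresponding binomial [22]. Therefore

$$
\mathbb E_0\mathcal L_k\mathcal L_l\le\exp\big(m_km_le^{\Delta_k\Delta_l}/p\big)\le\exp\big(B^2e^{-(k-l)^2/2}\big).
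$$

The uniform mixture over $k$ thus has $\chi^2$-divergence at most $C_B/k_0$ from $\mathbb P_0$. For large $k_0$, its total variation distance from $\mathbb P_0$ is at most $(1-\alpha)/2$.

A valid rule has $\mathbb E_0|\mathcal S|\ge(1-\alpha)p$. Its expected size is therefore at least $(1-\alpha)p/2$ at some relabeling of some $\theta^{(k)}$. Take $\gamma=(1-\alpha)/(6K)$. ∎

## Appendix F: Proof of Theorem 4.1

Algorithm 1 is unchanged when a constant is added to every coordinate, so it depends on $U$ only through $QU$.

By (1), $\sqrt n\,Q(\hat M-M)\Rightarrow\mathcal N(0,V)$. By (3), the auxiliary noise has a nonsingular limiting covariance. Convolution with this noise turns weak convergence into convergence in total variation, by Scheffé's lemma. Given the pilot sample, the law of $QU$ is thus within $o_P(1)$ of $\mathcal N(\sqrt n\,QM,Q\hat\Sigma Q^\top)$ in total variation. Theorem 3.2 now gives part 1.

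For part 2, $\varphi$ is bounded, so $P_{n,\theta}$ is a probability measure for large $n$. Its nuisance functions differ uniformly by $O(n^{-1/2})$ from those of $P$. By double robustness,

$$
M(P_{n,\theta})=\mathbb E_{P_{n,\theta}}s(Z)+O(1/n),
$$

which confirms that $\sqrt n\,QM(P_{n,\theta})\to Q\theta$.

The submodel is locally asymptotically normal. By contiguity and Le Cam's third lemma, the pilot estimates remain consistent, and $\sqrt n\,Q\hat M\Rightarrow\mathcal N(Q\theta,V)$ under $P_{n,\theta}$. As before, the conditional law of $QU$ approaches $\mathcal N(Q\theta,Q\hat\Sigma Q^\top)$ in total variation. Theorem 3.2 gives local validity, and Theorem 3.3 gives

$$
P_{n,\theta}(r\in\hat{\mathcal S}_n\mid\text{pilot})\le C\beta_r\big(\theta,(1+\varepsilon/2)\hat\Sigma\big)+o_P(1). \tag{14}
$$

The competitor's limit experiment is $\mathcal N(Q\theta,\kappa(1+\varepsilon)V)$. Pass to a subsequence that attains the lower limit in the theorem. Since $\mathcal S_n$ takes finitely many values, Prohorov's theorem and Le Cam's third lemma give a further subsequence along which its law converges under every local parameter. By the asymptotic representation theorem [23, Theorem 7.10], these limits are the laws of a single randomized rule in the limit experiment. That rule is valid at unique winners, and by continuity also at ties.

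By (3), with probability tending to one,

$$
(1+\varepsilon/2)\,Q\hat\Sigma Q^\top\preceq\kappa(1+\varepsilon)V.
$$

On this event, the limit rule can be run on an observation from $\mathcal N(\theta,(1+\varepsilon/2)\hat\Sigma)$ by adding noise. The quantity $\beta_r$ in (14) is then at most the limit rule's label-averaged retention probability, which is the lower limit in the theorem. Taking expectations in (14) completes the proof. ∎
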